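# Saddle Points for Almost Every Difference-of-Convex Program with Inequality Constraints

Claude

*Autonomous unpublished manuscript*

## I. Introduction

A solution of a nonconcave program need not be a saddle point of its Lagrangian. In 1956 Arrow and Hurwicz showed that a modified Lagrangian can restore this property [3]. In 1971 Arrow, Gould and Howe proved the same for a whole class of modified Lagrangians [2]. They assumed twice differentiable data, the existence of multipliers, strict complementarity and second order sufficiency. In 1974 Rockafellar connected such saddle points with a one-sided quadratic bound on the optimal value function [17]. Recent treatments obtain saddle points from refined second order hypotheses [7], [15].

This leaves the question of how many programs satisfy such hypotheses. The usual way to ask it is to vary the linear term $c$ of the objective and the right hand side $b$ of the constraints. In 1979 Spingarn and Rockafellar showed that the hypotheses hold for almost every $(c,b)$ if the data are smooth enough for Sard's theorem [19]. In 2016 Drusvyatskiy, Ioffe and Lewis obtained a nonsmooth counterpart for semi-algebraic and other tame data, which can be cut into finitely many smooth pieces [8]. For concave programs there is Alexandrov's theorem [1]. For general Lipschitz data and inequality constraints, Clarke obtained a first order result for almost every $b$ [6].

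Here we assume only that the objective and constraint functions are *differences of convex functions* (DC). This class contains the convex, concave and $C^2$ functions, and it is closed under maxima, minima, products and composition [13]. A DC function may fail to be differentiable on a dense set. For inequality constraints and almost every $(c,b)$, we prove the following.

- Every local solution is a local saddle point of every modified Lagrangian of the class in [2], once the parameter is large enough.
- The local optimal value has a second order Taylor expansion at $(c,b)$, and the solution is differentiable there.
- On a compact domain, a feasible program has a global saddle point of the quadratic modified Lagrangian.
- The method of multipliers, with exact local maximization and a large fixed parameter, converges locally at a linear rate.

When equality constraints are also present, these conclusions hold at the solutions which are calm. Calmness is a first order condition, and it is necessary for a saddle point. Section IV shows that DC cannot be replaced by $C^{1,\theta}$ with $\theta<1$, and that varying $b$ alone is not enough.

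The main step is an Alexandrov theorem for maxima of DC functions, which need not themselves be DC. The nearest analytic result known to us is Fu's extension of Alexandrov's theorem [11]. It assumes integral bounds on the Hessian minors of smooth approximations, and we have no such bounds for a value function. We use instead a count of critical points, which goes back to [9], [16] and [12], together with a deformation argument.

## II. Second Order Expansion of the Optimal Value

For $z=(c,b)\in R^n\times R^{m+p}$, consider the program

$$(P)\qquad \max_{x\in X}\ f_c(x)=f(x)+\langle c,x\rangle,\quad\text{subject to}\quad \begin{array}{ll} g_i(x)\le b_i, & i=1,\dots,m,\\ g_i(x)=b_i, & i=m+1,\dots,m+p.\end{array}$$

Two assumptions are in force in Sections II and III. First, $f$ and each $g_i$ is a difference of two finite convex functions on $R^n$. Second, $X$ is closed and locally convex, meaning that each of its points is the center of a ball whose intersection with $X$ is convex. Thus $X$ may be $R^n$, a closed convex set, or such a set with some variables restricted to integers.

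For a closed ball $B$, let $v_B(z)$ be the optimal value of (P) with $X$ replaced by $X\cap B$. It equals $-\infty$ if there is no feasible point. Define the residual $\rho(x,b)$ by

$$\rho_i=\max\{g_i(x)-b_i,0\}\quad(i\le m),\qquad \rho_i=g_i(x)-b_i\quad(i>m).$$

Each $x\in X$ is feasible for the right hand side $b+\rho(x,b)$. A local solution $x^*$ is *calm* if, for some $M$, it is a local maximizer of $f_c(x)-M|\rho(x,b)|_1$ on $X$.

A *box* is a product of compact intervals. We use the Poincaré–Miranda theorem in the following form. Let $\pi$ be a continuous map from a box $Q\subset R^d$ to $R^d$, and let $y\in R^d$. If for each $i$ we have $\pi_i\le y_i$ on the lower $i$-th facet and $\pi_i\ge y_i$ on the upper one, then $y\in\pi(Q)$.

The following result carries most of the work. It is proved in the appendix.

**Lemma:** Let $F$ be DC on $R^n\times R^k$, and let $C\subset R^n$ be nonempty, compact and convex. For $z=(c,b)$ put

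$$\Phi(x,z)=F(x,b)+\langle c,x\rangle,\qquad V(z)=\max_{x\in C}\Phi(x,z).$$

For almost every $z_0$ there are a polynomial $T$ of degree at most two and a constant $K$ with the following properties.

(a) $V(z)=T(z)+o(|z-z_0|^2)$ as $z\to z_0$.

(b) $\nabla V(z)=\nabla T(z)+o(|z-z_0|)$ as $z\to z_0$ within a set of density one at $z_0$.

(c) Let $0<\varepsilon<1$, and let $z_1$ be any point with $r=|z_1-z_0|>0$ sufficiently small. Then $z_1$ lies in a box $Q$ whose facets are at distances between $\varepsilon r/2$ and $\varepsilon r$ from it, and there is a continuous map $(\sigma,\pi):Q\to C\times Q$ such that $\pi$ maps each facet into itself and

$$\Phi(\sigma(z),\pi(z))\ge T(\pi(z))-K\varepsilon r^2\qquad\text{for all } z\in Q.$$

Property (c) allows us to pass from penalties to exact constraints.

**Theorem 1:** There is a set $\mathcal N$ of measure zero such that the following hold for $z_0=(c,b)\notin\mathcal N$.

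(A) If $p=0$, every local solution of (P) is calm.

(B) Let $x^*$ be a calm local solution and $N$ a sufficiently small closed ball centered at $x^*$. Then $v_N$ is finite near $z_0$, and for some polynomial $T$ of degree at most two,

$$v_N(z)=T(z)+o(|z-z_0|^2).$$

Moreover $x^*=\nabla_cT(z_0)$, and the solutions $x(z)$ of the program restricted to $N$ satisfy, uniformly,

$$x(z)=\nabla_cT(z)+o(|z-z_0|).$$

(C) In the setting of (B), put $\mu^*=\nabla_bT(z_0)$. For $i\le m$ we have $\mu_i^*\ge0$, and $\mu_i^*>0$ if and only if $g_i(x^*)=b_i$.

**Proof:** Let $B$ range over the closed balls with rational center and radius, and $M$ over the positive integers. The set $\mathcal N$ is the union of the countably many null sets discarded below.

*(A)* This is Clarke's argument [6]. Let $e=(1,\dots,1)$. The function $t\mapsto v_B(c,b+te)$ is nondecreasing and bounded above, so it has a finite derivative at almost every point where it is finite. Since $v_B$ is upper semicontinuous, Fubini's theorem applies. For almost every $(c,b)$ with $v_B(c,b)$ finite, there is therefore an $M$ such that

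$$v_B(c,b+te)\le v_B(c,b)+Mt\qquad\text{for all } t\ge0.$$

A local solution is optimal in some $B$ which contains it in its interior. Taking $t=|\rho(x,b)|_1$ for $x\in X\cap B$ proves calmness.

*(B)* Whenever $C=X\cap B$ is nonempty and convex, apply the Lemma to the DC function $F=f-M|\rho|_1$. Write $\Phi_M$ and $V_M$ for the resulting functions. Then

$$v_B\le V_{M+1}\le V_M.$$

Discard the exceptional sets of the Lemma, and the points of $\{V_M=V_{M+1}\}$ which are not density points of that set.

By calmness we can choose $B$ and $M$ so that $x^*$ is interior to $B$, the set $C$ is convex, and all three functions equal $f_c(x^*)$ at $z_0$. A quadratic polynomial which is $o(|z-z_0|^2)$ on a set of density one at $z_0$ is zero. Hence $V_M$ and $V_{M+1}$ have the same polynomial $T$. In particular $v_B\le T+o(|z-z_0|^2)$.

For the reverse inequality, let $z_1=(c_1,b_1)$ and apply (c) to $V_{M+1}$. Let $\pi_b$ be the $b$ component of $\pi$. On $Q$ we have

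$$T(\pi)-K\varepsilon r^2\le\Phi_M(\sigma,\pi)-|\rho(\sigma,\pi_b)|_1\le T(\pi)+o(r^2)-|\rho(\sigma,\pi_b)|_1.$$

So, for small $r$,

$$|\rho(\sigma,\pi_b)|_1\le(K+1)\varepsilon r^2<\varepsilon r/2.$$

By the Poincaré–Miranda theorem, the map $\pi+(0,\rho(\sigma,\pi_b))$ takes the value $z_1$ at some point of $Q$. At that point $\sigma$ is feasible for $b_1$, the $c$ component of $\pi$ is $c_1$, and $|\pi-z_1|\le(K+1)\varepsilon r^2$. Consequently

$$v_B(z_1)\ge f_{c_1}(\sigma)\ge T(\pi)-K\varepsilon r^2\ge T(z_1)-K'\varepsilon r^2,$$

where $K'$ does not depend on $\varepsilon$. This proves the expansion of $v_B$.

Now let $x$ solve the program restricted to $B$ at $z_1$, and let $u$ be a unit vector. Then

$$\varepsilon r\langle u,x\rangle\le v_B(c_1+\varepsilon ru,b_1)-v_B(c_1,b_1)=\varepsilon r\langle u,\nabla_cT(z_1)\rangle+O(\varepsilon^2r^2)+o(r^2).$$

Since $u$ and $\varepsilon$ are arbitrary, $x=\nabla_cT(z_1)+o(r)$. At $z_0$ itself, the same comparison with increments tending to zero shows that the only solution is $x^*=\nabla_cT(z_0)$. The solutions thus tend to $x^*$, and any ball $N\subset B$ centered at $x^*$ gives the same values and solutions near $z_0$.

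*(C)* For $i\le m$ the value is nondecreasing in $b_i$, so $\mu_i^*\ge0$. If constraint $i$ is inactive, a small decrease of $b_i$ leaves the value unchanged, so $\mu_i^*=0$.

For the converse, put $V=V_{M+1}$. It suffices to show that

$$Z_i=\{z:\ V\text{ is differentiable at }z,\ \ \partial V/\partial b_i=0,\ \ g_i(\nabla_cV(z))=b_i\}$$

is null, and to discard it. Otherwise some $\bar z\in Z_i$ is a density point of $Z_i$ at which the Lemma holds, with a polynomial $\bar T$. By (b), the affine function $\partial\bar T/\partial b_i$ vanishes identically. Hence $\nabla_c\bar T$ does not depend on $b_i$.

Choose points $z_j\to\bar z$, lying in $Z_i$ and in the set of (b), whose directions from $\bar z$ tend to the $b_i$ axis. Then $\nabla_cV(z_j)-\nabla_cV(\bar z)=o(|z_j-\bar z|)$. Since $g_i$ is locally Lipschitz, the equation $g_i(\nabla_cV)=b_i$ forces the change in $b_i$ to be $o(|z_j-\bar z|)$. This contradicts the choice of directions. □

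## III. Local and Global Saddle Point Results

We use the multiplier functions of [2]. A function $\lambda(\xi,\eta,\alpha)$, with $\eta\ge0$, is attached to the inequalities. A function $\phi(\xi,\eta,\alpha)$, with $\eta\in R$, is attached to the equalities. Subscripts denote derivatives in $\xi$, which need exist only where they are written. The requirements are:

(i) $\lambda_1(0,\eta,\alpha)=\eta$;

(ii) $\lambda(\cdot,0,\alpha)$ is constant on $(-\infty,0]$;

(iii) $\lambda_{11}(0,\eta,\alpha)\to\infty$ as $\alpha\to\infty$, for each $\eta>0$;

(iv) $\lambda(\cdot,\eta,\alpha)$ is nondecreasing on $(-\infty,0]$;

(v) $\phi_1(0,\eta,\alpha)=\eta$;

(vi) $\phi_{11}(0,\eta,\alpha)\to\infty$ as $\alpha\to\infty$, for each $\eta$.

The power and exponential functions of [2] qualify. So does the *quadratic pair*, called M4 and M5 there:

$$\lambda(\xi,\eta,\alpha)=\min_{u\ge\xi}(\eta u+\alpha u^2),\qquad \phi(\xi,\eta,\alpha)=\eta\xi+\alpha\xi^2.$$

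Subtracting their values at $\xi=0$, we normalize $\lambda$ and $\phi$ to vanish there. The modified Lagrangian is

$$P(x,\mu,\alpha)=f_c(x)-\sum_{i\le m}\lambda(g_i(x)-b_i,\mu_i,\alpha)-\sum_{i>m}\phi(g_i(x)-b_i,\mu_i,\alpha).$$

**Theorem 2:** Let $(c,b)\notin\mathcal N$, let (i)–(vi) hold, and let $x^*$ be a local solution of (P). If $p>0$, assume that $x^*$ is calm. Then there is a $\kappa>0$ such that, for each sufficiently large $\alpha$,

$$P(x,\mu^*,\alpha)+\kappa|x-x^*|^2\le P(x^*,\mu^*,\alpha)\le P(x^*,\mu,\alpha)$$

for all $x\in X$ near $x^*$ and all $\mu\in R^m_+\times R^p$.

Conversely, a local solution which forms a local saddle point with some multiplier is calm, and that multiplier is $\mu^*$.

**Proof:** Let $I$ consist of the equalities and the active inequalities. For $x\in X$ near $x^*$, put $u_i=g_i(x)-b_i$ for $i\in I$ and $u_i=0$ otherwise. Then $x$ is feasible for $b+u$. By Theorem 1 there is a $K>0$ such that, for all small $\gamma\in R^n$,

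$$f_c(x)+\langle\gamma,x\rangle\le v_N(c+\gamma,b+u)\le f_c(x^*)+\langle\gamma,x^*\rangle+\langle\mu^*,u\rangle+K(|\gamma|^2+|u|^2).$$

The choice $\gamma=(x-x^*)/2K$ gives

$$f_c(x)-\sum_{i\in I}(\mu_i^*u_i+Ku_i^2)\le f_c(x^*)-\frac{|x-x^*|^2}{4K}.\tag{1}$$

The active inequalities have $\mu_i^*>0$. By (iii) and (vi), for large $\alpha$ the multiplier function of each $i\in I$ has second derivative greater than $2K$ at zero. It therefore dominates $\mu_i^*u_i+Ku_i^2$ for small $u_i$. The terms with $i\notin I$ vanish near $x^*$ by (ii). Since $P(x^*,\mu^*,\alpha)=f_c(x^*)$, the left inequality follows from (1). The right inequality follows from (iv).

Conversely, let $(x^*,\mu)$ be a local saddle point. For $x\in X$ near $x^*$,

$$P(x,\mu,\alpha)\le P(x^*,\mu,\alpha)\le P(x^*,0,\alpha)=f_c(x^*).\tag{2}$$

By (i), (iv) and (v), the left side is at least $f_c(x)-M|\rho(x,b)|_1$ for some $M$. Thus $x^*$ is calm.

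For inactive $i$, (2) and (iv) show that $\lambda(\cdot,\mu_i,\alpha)$ vanishes on $[g_i(x^*)-b_i,0]$. Hence $\mu_i=0$ by (i). Now insert in (2) a solution $x(c,b+u)=x^*+O(|u|)$ from Theorem 1. This gives

$$v_N(c,b+u)\le v_N(c,b)+\langle\mu,u\rangle+o(|u|),$$

so $\mu=\mu^*$. □

For the quadratic pair we have the representation

$$P(x,\mu,\alpha)=\max\{f_c(x)-\langle\mu,u\rangle-\alpha|u|^2:\ x\text{ is feasible for }b+u\},\tag{3}$$

where the maximum is over $u$. It leads to a global statement.

**Theorem 3:** Let $X$ be compact, and use the quadratic pair. For almost every $(c,b)$ at which (P) is feasible, the solution $x^*$ is unique and the following holds. If $p=0$, or if $x^*$ is calm, then for all sufficiently large $\alpha$

$$P(x,\mu^*,\alpha)\le P(x^*,\mu^*,\alpha)\le P(x^*,\mu,\alpha)\qquad\text{for all }x\in X,\ \mu\in R^m_+\times R^p,$$

and the expansions of Theorem 1(B) hold for the global optimal value and the global solutions.

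**Proof:** For fixed feasible $b$, the optimal value is a finite convex function of $c$, and every solution is a subgradient of it. So the solution is unique for almost every $c$. By Fubini's theorem we may assume uniqueness and $(c,b)\notin\mathcal N$.

By (3), $P$ is nonincreasing in $\alpha$. Hence the inequalities of Theorem 2 hold on one open neighborhood $O$ of $x^*$ for all large $\alpha$. Every $u$ admitted in (3) has $|u|\ge|\rho(x,b)|$, and therefore

$$P(x,\mu^*,\alpha)\le f_c(x)+\frac{|\mu^*|^2}{2\alpha}-\frac\alpha2|\rho(x,b)|^2.$$

On the compact set $X\setminus O$ we have $f_c(x)<f_c(x^*)$ wherever $\rho=0$. For large $\alpha$, the right side is thus less than $f_c(x^*)$ throughout $X\setminus O$.

Finally, as $z\to(c,b)$, the global value is at least $v_N(z)$, which tends to $f_c(x^*)$. Every cluster point of the global solutions is therefore optimal at $(c,b)$ and equals $x^*$. So the global solutions lie in $N$ for $z$ near $(c,b)$, and Theorem 1(B) applies to them. □

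The method of multipliers uses the quadratic pair. Given $\mu$, it finds a maximizer $x$ of $P(\cdot,\mu,\alpha)$ on $X\cap N$ and sets $\mu^+=\mu+2\alpha u$, where $u$ attains the maximum in (3). The rate formula known for smooth nondegenerate programs (see [4]) carries over.

**Corollary:** In the setting of Theorem 1(B), let $H=\nabla^2_{bb}T$. For each sufficiently large $\alpha$,

$$\mu^+-\mu^*=-H(2\alpha I-H)^{-1}(\mu-\mu^*)+o(|\mu-\mu^*|).$$

Started near $\mu^*$, the multipliers converge at least linearly to $\mu^*$, and the points $x$ converge to $x^*$.

**Proof:** By (3), $u$ maximizes $v_N(c,b+u)-\langle\mu,u\rangle-\alpha|u|^2$, and $x$ solves the restricted program at $(c,b+u)$. Since $v_N(c,\cdot)$ is bounded above, its expansion gives a $K$ with

$$v_N(c,b+u)\le v_N(c,b)+\langle\mu^*,u\rangle+K|u|^2\qquad\text{for all }u.$$

Comparison with $u=0$ yields $|u|\le|\mu-\mu^*|/(\alpha-K)$. For $u$ of this order, the function being maximized equals a constant plus

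$$\langle\mu^*-\mu,u\rangle-\tfrac12\langle u,(2\alpha I-H)u\rangle+o(|\mu-\mu^*|^2).$$

Hence $u=(2\alpha I-H)^{-1}(\mu^*-\mu)+o(|\mu-\mu^*|)$, which gives the formula. Its matrix has norm less than one when $\alpha>\|H\|$. □

## IV. Two Counterexamples

The program $\max cx$ subject to $x^2\le0$ shows that $b$ must be allowed to vary. The following examples concern the other hypotheses.

**Example 1: DC cannot be replaced by $C^{1,\theta}$.** Let $n_k=2^{k^2}$ and

$$w(x)=\sum_{k\ge1}10^kn_k^{-2}\cos(n_kx).$$

This function is $C^{1,\theta}$ for every $\theta<1$. Consider its second difference with step $t=\pi/n_k$. The terms after the $k$-th vanish, and those before it contribute at most $10^kt^2/9$ in absolute value. Thus, if $\cos(n_kb)\le-1/2$,

$$\frac{w(b+t)+w(b-t)-2w(b)}{t^2}\ge10^k\left(\frac2{\pi^2}-\frac19\right).\tag{4}$$

For almost every $b$ this occurs for infinitely many $k$. Indeed, it occurs whenever the binary digits of $b/2\pi$ in places $k^2+1$, $k^2+2$, $k^2+3$ are $1,0,0$, and these events are independent.

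For $c>\sup|w'|$, the program $\max\,[w(x)+cx]$ subject to $x\le b$ has the solution $x=b$. A local saddle point would have $\mu=w'(b)+c>0$, and it would give

$$w(b+\xi)+c\xi-w(b)\le\lambda(\xi,\mu,\alpha)=\mu\xi+O(\xi^2).$$

For almost every $b$ this contradicts (4).

**Example 2: varying $b$ alone is not enough.** We show that every nondecreasing Lipschitz function $\omega$ agrees on $[0,1]$ with the value function of a DC program in three variables. The construction is in the manner of Whitney [20].

Form a Cantor set $S\subset R^3$ from the unit cube by repeatedly keeping the eight corner cubes of ratio $2/5$. Label these cubes $0,\dots,7$, and read the address of $y\in S$ as a number $s(y)\in[0,1]$ in base eight. Then $s$ is onto, and $|s(y)-s(y')|\le25|y-y'|^2$. With $L$ a Lipschitz constant of $\omega$, put

$$g(x)=\min_{y\in S}\,[s(y)+50|x-y|^2],\qquad f(x)=\max_{y\in S}\,[\omega(s(y))-50L|x-y|^2].$$

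Both are DC, since $g-50|x|^2$ is concave and $f+50L|x|^2$ is convex. We have $g=s$ on $S$, and $g(x)\ge s(y)-50|x-y|^2$ for all $y\in S$. It follows that $f\le\omega\circ g$, with equality on $S$. Therefore

$$\max\{f(x):g(x)\le b\}=\omega(b),\qquad 0\le b\le1.$$

Take $\omega(t)=w(t)+c_0t$ with $c_0>\sup|w'|$. For irrational $b$, the solution $s^{-1}(b)$ is a single point, and $s^{-1}$ is continuous at $b$. The argument of Example 1 now shows that, for almost every $b\in[0,1]$, this solution belongs to no local saddle point.

## APPENDIX

Two standard results are used.

*The Alexandrov–Mignot theorem* [18, Theorem 13.51]. At almost every point, a finite convex function has a second order expansion, and its subgradients have the corresponding first order expansion. We call it twice differentiable at such points.

*The area formula* [10, 3.1.8 and 3.2.5]. Let $E\subset R^d$ be measurable, and let $\Psi:E\to R^d$ be differentiable relative to $E$ at each point. Then $\Psi$ maps measurable sets to measurable sets, and

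$$\int_E|\det\Psi'|=\int\#\Psi^{-1}(a)\,da.$$

In particular, if $\det\Psi'\ne0$ on $E$, preimages of null sets are null.

For $F=F_1-F_2$ with $F_1,F_2$ convex, put

$$DF(y)=\partial F_1(y)-\partial F_2(y).$$

This map is locally bounded and has a closed graph and compact convex values. We need four elementary properties.

- Adding a quadratic polynomial to $F$ adds its gradient to $DF$.
- Fixing some variables replaces $DF$ by its projection on the others.
- The directional derivative satisfies $F'(y;u)\ge\min\{\langle a,u\rangle:a\in DF(y)\}$.
- If $F-W$ has a local maximum at $y$ and $W$ is differentiable there, then $\nabla W(y)\in DF(y)$. Indeed, comparison of directional derivatives gives $\partial F_1(y)\subset\partial F_2(y)+\nabla W(y)$.

The next statement is essentially known [16], [12]. We include a proof, which adapts the cap covering method of Ewald, Larman and Rogers [9]. Lebesgue measure is written $|\cdot|$.

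**Counting Lemma:** If $F$ is DC on $R^d$ and $E$ is compact, then $\#\{y\in E:a\in DF(y)\}$ is bounded by an integrable function of $a\in R^d$.

**Proof:** Add $|y|^2/2$ to both $F_1$ and $F_2$, which does not change $DF$, and let $h=F_1+F_2$. For $w\in R^d$, let $y_w$ be the unique minimizer of $h-\langle w,\cdot\rangle$, and let $h_w$ be this function minus its minimum. Then $h_w(y)\ge|y-y_w|^2$. Fix $t>0$ and put

$$S_w=\{h_w\le t\},\qquad \Gamma_w=\{\xi:\langle\xi,y-y'\rangle\le t\ \text{ for all }y,y'\in S_w\}.$$

The set $\Gamma_w$ is a symmetric convex body containing the ball of radius $\sqrt t/2$. By convexity, for $j\ge1$,

$$\{h_w\le jt\}\subset y_w+j(S_w-y_w).\tag{5}$$

Hence $|\langle\xi,y-y_w\rangle|\le\max\{t,h_w(y)\}$ for $\xi\in\Gamma_w$ and all $y$.

Suppose $u\in w+\frac12\Gamma_w$. We have $h_u=h_w-\langle u-w,\cdot-y_w\rangle+h_u(y_w)$, and the last estimate gives $0\le h_u(y_w)\le t/2$. It follows that $S_u\subset\{h_w\le3t\}$ and $S_w\subset\{h_u\le2t\}$. By (5),

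$$\Gamma_w\subset3\Gamma_u,\qquad \Gamma_u\subset2\Gamma_w,\qquad |y_u-y_w|\le\sqrt{3t}.\tag{6}$$

Take any decompositions $w=w_1+w_2$ and $u=u_1+u_2$ with $w_i\in\partial F_i(y_w)$ and $u_i\in\partial F_i(y_u)$. The function $F_i$ minus its supporting affine function of slope $w_i$ lies between $0$ and $h_w$. With slope $u_i$, it lies between $0$ and $h_u$. Subtracting the two on $S_w$ gives $u_i-w_i\in3\Gamma_w$. Thus

$$u_1-u_2\in w_1-w_2+6\Gamma_w.\tag{7}$$

Let $Q$ be a closed cube of side $\sqrt{3t}$, and $3Q$ the concentric cube with three times the side. Choose a maximal disjoint family of sets $w+\frac1{14}\Gamma_w$ with $w\in\partial h(Q)$. The family is finite, and by (6) it lies in $\partial h(3Q)$.

For any $w'\in\partial h(Q)$, the set $w'+\frac1{14}\Gamma_{w'}$ meets some member $w+\frac1{14}\Gamma_w$. Applying (6) at a common point gives $\Gamma_{w'}\subset6\Gamma_w$, so that $w'\in w+\frac12\Gamma_w$. By (7), $DF(Q)$ is covered by one translate of $6\Gamma_w$ for each member. Therefore

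$$|DF(Q)|\le84^d\,|\partial h(3Q)|.$$

Sum this over the cubes of a grid which meet $E$. Each $u$ lies in $\partial h(y)$ for exactly one $y$, so the sets $\partial h(3Q)$ overlap at most $4^d$ times. The sum is thus bounded as the mesh tends to zero. The number to be counted is at most $\liminf\sum_Q1_{DF(Q)}(a)$ along a sequence of such grids, and Fatou's lemma completes the proof. □

**Proof of the Lemma of Section II:** Put $d=n+k$. It suffices to consider $z_0$ in a fixed open ball $\Omega\subset R^d$.

Choose a closed ball $B$ containing $C$ in its interior, and subtract from $F$ a large multiple of $\operatorname{dist}(x,C)$. The new $F$ is DC. For $z\in\bar\Omega$, projection from $B$ onto $C$ does not decrease $\Phi(\cdot,z)$, and the maximum over $B$ is attained only in $C$. We may therefore replace $C$ by $B$ and assume that all maximizers are interior. The map $\sigma$ can be projected onto $C$ at the end. Let $L$ be a Lipschitz constant of $V$ on $\bar\Omega$.

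*Step 1: Paraboloids touch $V$ from above almost everywhere.* We slide paraboloids as in the Alexandrov–Bakelman–Pucci method (compare [14]). For a positive integer $A$, define

$$U(y)=\max_{z\in\bar\Omega}\left[V(z)-\tfrac A2|z-y|^2\right],\qquad W(z)=\min_{y\in\bar\Omega}\left[U(y)+\tfrac A2|z-y|^2\right].$$

Then $U+\frac A2|y|^2$ is convex, $W-\frac A2|z|^2$ is concave, and $W\ge V$ on $\bar\Omega$. Let $E_A=\{z\in\Omega:W(z)=V(z)\}$. We claim that

$$|\Omega\setminus E_A|=O(1/A).\tag{8}$$

Let $Y$ consist of the points of $\Omega$, at distance more than $2L/A$ from its boundary, where $U$ is twice differentiable. For $y\in Y$ the maximizer $z(y)=(c,b)$ is unique and lies within $2L/A$ of $y$. It belongs to $E_A$, and it has a derivative $Z(y)$ which is positive semidefinite.

Put $\nu=A(z(y)-y)=(\nu_c,\nu_b)$, and let $x$ maximize $\Phi(\cdot,z(y))$. The pair $(x,z(y))$ is an interior maximizer of $\Phi-\frac A2|z-y|^2$. Hence

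$$\nu_c=x,\qquad(-c,\nu_b)\in DF(x,b).$$

For $t=1,\dots,d+1$, consider $\Psi_t(y)=tz(y)-\nu(y)$. If $\Psi_t(y)=(a_1,a_2)$, then $c=(a_1+x)/t$ and $\nu_b=tb-a_2$. So

$$(-a_1/t,\,-a_2)\in D\left(F+\frac{|x|^2}{2t}-\frac{t|b|^2}2\right)(x,b).$$

Moreover $(x,b,a_1,a_2)$ determines $z$ and $\nu$, and hence $y$. By the Counting Lemma, the multiplicity of $\Psi_t$ is bounded by an integrable function which does not depend on $A$. The area formula gives

$$\int_Y|q_y(t)|\,dy=O(1),\qquad\text{where }q_y(t)=\det\big(tZ(y)-A(Z(y)-I)\big).$$

The polynomial $q_y$ has degree at most $d$. By interpolation at $t=1,\dots,d+1$, each of its coefficients is bounded in $L^1(Y)$, uniformly in $A$. The coefficient of $t^d$ is $\det Z$, while $q_y(A)=A^d$. Dividing this identity by $A^d$, we obtain

$$\int_Y|1-\det Z|\,dy=O(1/A).$$

Almost every $z$ has at most one preimage under $y\mapsto z(y)$, namely $z-\nabla V(z)/A$. A second use of the area formula gives

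$$|E_A|\ge\int_Y\det Z\ge|\Omega|-O(1/A).$$

This proves (8).

It now suffices to fix $A$ and treat almost every point of $E_A$. Let $E$ be the set of points of $E_A$ where $W$ is twice differentiable. At $z_0\in E$, let $T$ be the Taylor polynomial of $W$. Then

$$V\le T+o(|z-z_0|^2)\ \text{ near }z_0,\qquad V=T+o(|z-z_0|^2)\ \text{ on }E.\tag{9}$$

Since $\nabla V=\nabla W$ almost everywhere on $E$, (b) holds at the density points of $E$. It remains to prove (c). Together with the Poincaré–Miranda theorem, (c) gives $V(z_1)\ge T(z_1)-K\varepsilon r^2$, and this completes (a).

*Step 2: Isolated critical points.* For $z\in E$, the function $\Phi-W$ has a local maximum at $(x,z)$ whenever $x$ maximizes $\Phi(\cdot,z)$. So the maximizer is unique, equal to $x(z)=\nabla_cW(z)$, and

$$(-c,\nabla_bW(z))\in DF(x(z),b).\tag{10}$$

Put $A'=A+1$. For $\theta\in R^d$, let

$$G_\theta(x,z)=\Phi(x,z)-\tfrac{A'}2|z|^2-\langle\theta,z\rangle.$$

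For $J\subset\{1,\dots,d\}$, call $(x,z)$ *$J$-critical for $\theta$* if $z_J=\theta_J$ and some element of $DG_\theta(x,z)$ has zero components in $x$ and in $z_{J^c}$.

For almost every $\theta$ there are only finitely many such points in $B\times\bar\Omega$. To see this, fix those coordinates of $b$ whose indices are in $J$, and call the remaining ones $b'$. At a $J$-critical point, $c_i=\theta_i$ for $i\in J$ and $c_i=(x_i-\theta_i)/A'$ for $i\notin J$, where $i\le n$. The other conditions say that

$$D\Big(F+\sum_{i\le n,\ i\notin J}\frac{x_i^2}{2A'}-\frac{A'}2|b'|^2\Big)(x,b')$$

contains a prescribed vector. Its $x_i$ component is $-\theta_i$ for $i\in J$ and $\theta_i/A'$ for $i\notin J$, and its $b'$ components are those of $\theta$. The Counting Lemma and Fubini's theorem now give the assertion. The sets involved are measurable, because the set of $\theta$ with at least a given number of critical points in a ball or compact set is a countable union of compact sets.

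On $E$ define

$$\zeta(z)=\nabla W(z)-A'z,\qquad\Theta_J(z)=(z_J,\ \zeta(z)_{J^c}).$$

By (10), the point $(x(z),z)$ is $J$-critical for $\Theta_J(z)$. The Jacobian determinant of $\Theta_J$ is a principal minor of the negative definite matrix $\nabla^2W-A'I$, so it is nonzero. Preimages of null sets under $\Theta_J$ are therefore null.

Consequently, for almost every $z\in E$ there is a rational open ball $O\subset B\times\Omega$ with the following property: for every $J$, the point $(x(z),z)$ is the one and only $J$-critical point for $\Theta_J(z)$ in $O$. Let $E_O$ be the measurable set of those $z\in E$ for which a given $O$ serves. By the density theorem and the same null set property, almost every $z_0\in E_O$ satisfies

$$\Theta_J(z_0)\text{ is a density point of }\Theta_J(E_O)\text{ for every }J.\tag{11}$$

Fix such a $z_0$, and put $x_0=x(z_0)$.

*Step 3: Choice of the box.* Given $\varepsilon$ and $z_1$, choose the $2d$ distances from $z_1$ to the facets of $Q$ independently and uniformly in $[\varepsilon r/2,\varepsilon r]$. Independently choose $\zeta$ uniformly in $\zeta(z_0)+[-r,r]^d$.

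The box has $3^d$ faces, counting the vertices and $Q$ itself. To a face on which the coordinates in $J$ are fixed at $a_J$, attach the parameter $\theta=(a_J,\zeta_{J^c})$. This parameter is uniformly distributed on a set of measure at least $(\varepsilon r/2)^d$, lying within $O(r)$ of $\Theta_J(z_0)$. By (11), it belongs to $\Theta_J(E_O)$ with probability tending to one as $r\to0$, uniformly in $z_1$. For small $r$ we can thus fix $Q$ and $\zeta$ so that this holds for all faces.

Write $G=G_\zeta$ and

$$R(z)=T(z)-\tfrac{A'}2|z|^2-\langle\zeta,z\rangle.$$

On $Q$ we have $\nabla R=O(r)$. So the oscillation of $R$ on $Q$ is at most $K_0\varepsilon r^2$, with $K_0$ independent of $\varepsilon$ and $r$.

Suppose that $(x,z)\in O$, that $z$ lies in a face of $Q$, and that $(x,z)$ is $J$-critical for the parameter of that face. By the definition of $E_O$, we must have $z\in E_O$ and $x=x(z)$. Then (9) gives $G(x,z)=R(z)+o(r^2)$. For small $r$, every such critical point therefore has

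$$G(x,z)>\tau,\qquad\text{where }\tau=R(z_1)-(K_0+2)\varepsilon r^2.\tag{12}$$

*Step 4: Deformation.* We use a pseudo-gradient flow, as in [5], arranged so that it preserves the faces.

Fix a closed ball $B_0$ centered at $x_0$ such that $B_0\times\{z_0\}\subset O$. For small $r$ we have $B_0\times Q\subset O$. Since $x_0$ is the unique maximizer of $\Phi(\cdot,z_0)$, we also have, for small $r$,

$$\max_{\partial B_0\times Q}G<\min_{\{x_0\}\times Q}G.\tag{13}$$

Let $\Sigma$ be the compact set of points of $B_0\times Q$ where $G\le\tau$. At $(x,z)\in\Sigma$, let $J$ index the coordinates of $z$ which are at an endpoint of their interval. By (12), the projection of $DG(x,z)$ on the variables $(x,z_{J^c})$ does not contain zero. By separation there is a vector $u$, with zero components in $z_J$, such that

$$\langle a,u\rangle>1\qquad\text{for all }a\in DG(x,z).$$

This inequality persists on a neighborhood of $(x,z)$. Take the neighborhood so small that it meets no facet hyperplane other than those through $(x,z)$.

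A partition of unity now gives a smooth, compactly supported vector field which is tangent to all the facet hyperplanes. Along its flow $G$ never decreases, and $G$ increases at rate at least one while the trajectory is in $\Sigma$.

Start the flow from $(x_0,z)$, with $z\in Q$. The second component stays in $Q$, and in every facet which contains $z$. By (13), the first component stays in $B_0$. After a sufficiently long time, the same for all $z$, we therefore have $G>\tau$. Let $(\sigma(z),\pi(z))$ be the position at that time. This map is continuous, $\pi$ maps each facet into itself, and

$$\Phi(\sigma,\pi)=G(\sigma,\pi)+T(\pi)-R(\pi)\ge T(\pi)-(2K_0+2)\varepsilon r^2.$$

This is (c). □
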